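# A SHORT PROOF OF A CORRECTED FORM OF BLAKER'S THEOREM ON COMBINING REGRESSION ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let two linear regression estimators be combined with a weight chosen by Mallows' $C_L$. Blaker (1999, *Ann. Inst. Statist. Math.*, **51**, 679–689) asserted that the combination adapts to the better rate of convergence and, at nonparametric rates, is asymptotically as good as the oracle combination. We give a short self-contained proof, with two qualifications. The rates hold under the original hypotheses if the error distribution is continuous, and under an added nondegeneracy condition otherwise. Equivalence with the oracle holds if, in addition, the oracle loss is of larger order than $n^{-1}$. The original argument uses both conditions tacitly, and counterexamples show that neither can simply be omitted.

*Key words and phrases:* Adaptive estimator, Mallows' $C_L$, model averaging, oracle loss, rates of convergence, small ball probability.

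## 1. Introduction and setup

Suppose a regression function is observed with noise at $n$ points, so that the vector $\mu$ of its values is to be estimated from

$$y=\mu+\sigma\varepsilon .$$

The $\varepsilon_i$ are independent and have a fixed common distribution with mean 0, variance 1 and fourth moment $\kappa<\infty$. The constant $\sigma$ is known, and we choose units so that $\sigma=1$. Write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_n^2=n^{-1}\|\cdot\|^2$. Two linear estimators $M_1y$ and $M_2y$ are designed for parameter sets $\Theta_1\supset\Theta_2$, on which

$$\sup_{\mu\in\Theta_i}E\|\mu-M_iy\|_n^2\sim r_i=r_i(n),\qquad r_2/r_1\to0. \tag{1.1}$$

The true mean $\mu\in\Theta_1$ may depend on $n$. Its squared distance from the smaller model is $\delta_n=\inf_{\nu\in\Theta_2}\|\mu-\nu\|_n^2$. The hybrid estimator and its loss are

$$\hat\mu(\alpha)=\alpha M_1y+(1-\alpha)M_2y,\qquad L(\alpha)=\|\mu-\hat\mu(\alpha)\|_n^2,\qquad \alpha\in R.$$

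Let the oracle weight $\alpha^*$ minimize $L$, and let $\hat\alpha$ minimize the $C_L$ criterion of Mallows (1973).

Theorem 2 of Blaker (1999) assumes that $\delta_n\to0$, that $\lambda_{\max}(M_2'M_2)$ is bounded and that $\liminf nr_2>0$. It asserts that

$$L(\hat\alpha)=\begin{cases}O_p(r_1)&\text{if }\delta_n>r_1,\\ O_p(\delta_n)&\text{if }r_2\le\delta_n\le r_1,\\ O_p(r_2)&\text{if }\delta_n<r_2,\end{cases} \tag{1.2}$$

and that, if $nr_2\to\infty$,

$$L(\hat\alpha)=L(\alpha^*)(1+o_p(1)). \tag{1.3}$$

Read literally, both assertions are false (Section 4), because the original proof uses two things that the hypotheses do not supply. It treats $\|M_1y-M_2y\|_n^2$ as being at least of order $r_1\vee\delta_n$, and it treats the condition on $r_2$ as a lower bound for $L(\alpha^*)$. We prove the theorem in every case where these two steps are legitimate. We also show that the first assumption can be dropped whenever the error distribution is continuous, so that (1.2) then holds exactly as stated. The condition $\delta_n\to0$ is never needed.

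Blaker's proof determines the size of $\alpha^*$ in three regimes, expands a stochastic term into five pieces, and compares each piece with $r_1$, $r_2$ and $\delta_n$. It rests on two lemmas, modelled on Burman and Chaudhuri (1999), whose proofs are omitted. We keep its formula for the excess loss as a ratio, but compare numerator and denominator with the single number $E\|M_1y-M_2y\|^2$. This number cancels, so neither the rates nor the parameter sets enter the comparison. The rates then follow because the oracle is no worse than either of the two estimators.

Later work on Mallows weights mostly concerns the simplex. Hansen (2007), Zhang (2021) and Peng (2025) average least squares estimators, the last two under a fourth moment condition. Bellec (2018) and Peng (2026) treat affine estimators under sub-Gaussian errors and operator norm bounds. Peng (2026) also allows unrestricted weights, for a truncated procedure and under a stable rank condition. These results do not cover the present setting, where the weight is unrestricted, $M_1$ need not be bounded and only four moments exist. The closest in method is Bellec (2018, Section 3), where the fluctuations of $C_L$ are already set against $E\|M_1y-M_2y\|^2$.

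## 2. The adaptive estimator

Let $D=M_1-M_2$ have entries $D_{ij}$ and columns $d_j$, and put

$$v=Dy=D\mu+\sum_j\varepsilon_jd_j,\qquad Z=\langle\varepsilon,v\rangle-\operatorname{tr}D.$$

Then $\hat\mu(\alpha)=M_2y+\alpha v$, and the $C_L$ criterion is $\|y-\hat\mu(\alpha)\|_n^2+2n^{-1}\operatorname{tr}(M_2+\alpha D)-1$. Minimizing the loss and the criterion gives

$$\alpha^*=\frac{\langle\mu-M_2y,v\rangle}{\|v\|^2},\qquad \hat\alpha=\frac{\langle y-M_2y,v\rangle-\operatorname{tr}D}{\|v\|^2}=\alpha^*+\frac{Z}{\|v\|^2}.$$

Since $\mu-\hat\mu(\alpha^*)$ is orthogonal to $v$, we obtain Blaker's identity

$$n\{L(\hat\alpha)-L(\alpha^*)\}=Z^2/\|v\|^2. \tag{2.1}$$

If $v=0$, all weights give the same estimator and the right side is read as 0. We may therefore assume $D\ne0$. Define

$$s^2=E\|v\|^2=\|D\mu\|^2+\sum_j\|d_j\|^2,\qquad m=\max_j\|d_j\|.$$

## 3. Properties of the adaptive estimator

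The two lemmas compare $|Z|$ and $\|v\|$ with $s$. They hold for every $n$, $\mu$ and $D\neq0$. The first is the usual variance calculation for a quadratic form, cf. Whittle (1960).

**LEMMA 1.** $EZ^2\le6\kappa s^2$.

PROOF. We have

$$Z=\langle\varepsilon,D\mu\rangle+\sum_iD_{ii}(\varepsilon_i^2-1)+\sum_{i<j}(D_{ij}+D_{ji})\varepsilon_i\varepsilon_j .$$

Each of the three parts is a sum of uncorrelated terms with mean zero. Their second moments are $\|D\mu\|^2$, $(\kappa-1)\sum_iD_{ii}^2$ and at most $2\sum_{i\ne j}D_{ij}^2$. As $\kappa\ge1$, these add up to at most $2\kappa s^2$. Now use $(a+b+c)^2\le3(a^2+b^2+c^2)$. □

Let $Q(t)=\sup_aP(|\varepsilon_1-a|\le t)$. To bound $\|v\|$ from below we isolate a large column of $D$ if there is one, and otherwise replace the errors by normal ones. The division into large and small columns is standard; see Rudelson and Vershynin (2015), who obtain much finer small ball bounds by a longer argument. The replacement method is that of Lindeberg (1922).

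**LEMMA 2.** *For $0<t<1$,*

$$P(\|v\|\le t^5s)\le\begin{cases}Q(t)&\text{if }m>t^4s,\\ 4\kappa t&\text{if }m\le t^4s.\end{cases}$$

PROOF. Rescale $D$ so that $s=1$. Suppose $m=\|d_j\|>t^4$. Then $\|v\|\ge|\langle v,d_j\rangle|/m=m|\varepsilon_j+W|$, where $W$ depends only on the other errors. Thus $\|v\|\le t^5$ forces $|\varepsilon_j+W|\le t$, which has probability at most $Q(t)$.

Suppose $m\le t^4$. Put $h(x)=\exp\{-\|x\|^2/(2t^2)\}$ and $w=D\mu+\sum_jg_jd_j$, where the $g_j$ are standard normal, independent of each other and of $\varepsilon$. In a suitable orthonormal basis, $w$ has independent $N(a_k,\lambda_k)$ coordinates with $\sum_k(a_k^2+\lambda_k)=1$. A normal integral and $e^x\ge1+x$ give

$$\{Eh(w)\}^{-2}=\prod_k\Big(1+\frac{\lambda_k}{t^2}\Big)\exp\Big(\frac{a_k^2}{t^2+\lambda_k}\Big)\ge\prod_k\Big(1+\frac{\lambda_k+a_k^2}{t^2}\Big)\ge t^{-2},$$

so $Eh(w)\le t$.

Now turn $w$ into $v$ by replacing $g_j$ with $\varepsilon_j$, one index at a time. For any $x$, the function $z\mapsto h(x+zd_j)$ has the form $c\exp\{-\|d_j\|^2(z-z_0)^2/(2t^2)\}$ with $0<c\le1$, so its third derivative is bounded in absolute value by $2\|d_j\|^3/t^3$. The first two moments of $g_j$ and $\varepsilon_j$ agree, and $E|g_j|^3+E|\varepsilon_j|^3\le2+\kappa\le3\kappa$. By Taylor's formula at $z=0$, applied conditionally on the other variables, the $j$-th replacement changes the expectation of $h$ by at most $\kappa\|d_j\|^3/t^3$. Since $\sum_j\|d_j\|^3\le m\le t^4$, Markov's inequality gives

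$$P(\|v\|\le t^5)\le P(\|v\|\le t)\le e^{1/2}Eh(v)\le e^{1/2}(t+\kappa t)\le4\kappa t. \qquad\square$$

We treat the oracle weight first. Put $\rho_n=r_1\wedge(r_2\vee\delta_n)$, which for large $n$ is the rate displayed in (1.2).

**THEOREM 1.** *Assume (1.1), let $\mu\in\Theta_1$, and let $\lambda_{\max}(M_2'M_2)$ be bounded. Then $EL(\alpha^*)=O(\rho_n)$.*

PROOF. Choose $\nu\in\Theta_2$ with $\|\mu-\nu\|_n^2\le\delta_n+r_2$, and write

$$M_2y-\mu=\{M_2(\nu+\varepsilon)-\nu\}+(M_2-I)(\mu-\nu).$$

Applying (1.1) to $M_2$ at $\nu$ and to $M_1$ at $\mu$, we get

$$EL(0)=O(r_2\vee\delta_n),\qquad EL(1)=O(r_1). \tag{3.1}$$

Finally, $L(\alpha^*)\le L(0)\wedge L(1)$. □

**THEOREM 2.** *Assume the conditions of Theorem 1, $E\varepsilon_1^4<\infty$ and $\liminf nr_2>0$. Assume also any one of the following:*

(a) *the distribution function of $\varepsilon_1$ is continuous;*

(b) *no single error dominates $M_1y-M_2y$, that is, $m/s\to0$;*

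(c) *$(r_1\vee\delta_n)/\|M_1y-M_2y\|_n^2=O_p(1)$.*

*Then*

$$L(\hat\alpha)=L(\alpha^*)+O_p(n^{-1}), \tag{3.2}$$

*and (1.2) holds. Moreover, (1.3) holds if $nL(\alpha^*)\to\infty$ in probability, and in particular if $nr_2\to\infty$ and $r_2/L(\alpha^*)=O_p(1)$.*

PROOF. Each of the three conditions gives $s/\|v\|=O_p(1)$. Under (a) this follows from Lemma 2, because a continuous distribution function is uniformly continuous and so $Q(t)\to0$ as $t\to0$. Under (b), the second bound of Lemma 2 applies for each fixed $t$ and all large $n$. Under (c), note that $s^2/n\le2EL(0)+2EL(1)=O(r_1\vee\delta_n)$ by (3.1).

By Lemma 1, $Z/s=O_p(1)$. Hence $Z^2/\|v\|^2=O_p(1)$, and (2.1) gives (3.2). Since $n^{-1}=O(r_2)=O(\rho_n)$, Theorem 1 now gives (1.2). Dividing (3.2) by $L(\alpha^*)$ gives (1.3). □

Condition (c) is the lower bound used in the last display of Blaker's proof. Lemma 1 of that paper states it, without proof, for $\delta_n=0$. If (c) is granted, our Lemma 2 is not needed, and the whole argument consists of (2.1), Lemma 1 and (3.1). The purpose of Lemma 2 is to replace (c) by conditions that can be checked.

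Condition (b) covers the usual smoothers, whatever the error distribution. Suppose that $\lambda_{\max}(M_1'M_1)$ is also bounded and that the variance $n^{-1}\operatorname{tr}M_1'M_1$ is of exact order $r_1$. Then $m$ is bounded, while $\operatorname{tr}M_2'M_2=O(nr_2)$ gives

$$s\ge(\operatorname{tr}M_1'M_1)^{1/2}-(\operatorname{tr}M_2'M_2)^{1/2}\to\infty .$$

*Example 1.* Let $M_1$ and $M_2$ be orthogonal projections onto nested spaces of dimensions $k_1>k_2$, as for truncated Fourier series, with $k_2\to\infty$ and $k_1-k_2\to\infty$. Then $m\le1$ and $s^2\ge k_1-k_2$, so (b) holds. Also $M_2\hat\mu(\alpha)=M_2y$ for all $\alpha$, whence $nL(\alpha^*)\ge\|M_2\varepsilon\|^2$. The last variable has mean $k_2$ and, by Lemma 1 with $D=M_2$ and $\mu=0$, variance at most $6\kappa k_2$. Thus $nL(\alpha^*)\to\infty$ in probability, and both (1.2) and (1.3) hold for every error distribution with a finite fourth moment.

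## 4. Two counterexamples

Both examples satisfy all the stated hypotheses of Blaker's theorem, with $nr_2\to\infty$ and with $\delta_n=0$ for large $n$. Let $e_1$ be the first unit vector and $B(r)=\{\mu:\|\mu\|_n^2\le r\}$.

The estimators used are also rate-optimal, as that paper intends. To see this, let $n^{-1}\le r\le1$ and take the prior under which the first $\lfloor nr\rfloor$ coordinates of $\mu$ are independent random signs and the rest vanish. For normal errors, and for errors $\pm1$, each of these coordinates has a fixed positive Bayes risk. The minimax risk over $B(r)$ is therefore at least a constant times $r$.

*Example 2.* Without (a), (b) or (c), the rates (1.2) can fail. Let $\varepsilon_i=\pm1$ with equal probabilities. Take $r_1=n^{-1/4}$, $r_2=n^{-1/2}$, $\Theta_i=B(r_i)$, $M_1=e_1e_1'$ and $M_2=0$. The maximal risks are $r_1+n^{-1}$ and $r_2$, so (1.1) holds, and

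$$\hat\mu(\hat\alpha)=(y_1-y_1^{-1})e_1 .$$

Let $\mu=(1+n^{-1})e_1$. With probability $1/2$ we have $y_1=n^{-1}$, and then $L(\hat\alpha)=(n+1)^2/n\to\infty$. Since $\|v\|_n^2\le9/n$, the lower bound in Blaker's Lemma 1 fails as well.

*Example 3.* Even for normal errors, $nr_2\to\infty$ does not imply (1.3). Take $\Theta_1=R^n$, $M_1=I$, $\Theta_2=B(n^{-1/2})$ and $M_2=n^{-1/4}I$, so that $r_1=1$ and $r_2=2n^{-1/2}$. Let $\mu=e_1$. At this point the risk of each $M_iy$ is of exact order $r_i$. However, the hybrid estimators run through all multiples of $y$, so

$$nL(\alpha^*)=1-y_1^2/\|y\|^2\to1$$

in probability. By (2.1) and the central limit theorem,

$$n\{L(\hat\alpha)-L(\alpha^*)\}=(\varepsilon_1+\|\varepsilon\|^2-n)^2/\|y\|^2\to2\chi_1^2$$

in distribution. Hence $L(\hat\alpha)/L(\alpha^*)$ converges in distribution to $1+2\chi_1^2$. This also shows that the remainder in (3.2) cannot in general be reduced to $o_p(n^{-1})$.

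For normal errors and symmetric $D\ne0$, our condition on the oracle loss is in fact necessary for (1.3). In this case $EZ^2=\|D\mu\|^2+2\operatorname{tr}D^2\ge s^2$. By Carbery and Wright (2001), a nonzero polynomial $p$ of degree at most two in independent normal variables satisfies $P(|p|\le t(Ep^2)^{1/2})\le Ct^{1/2}$ for all $t>0$, with $C$ absolute. Thus $s/|Z|=O_p(1)$, and so $\|v\|^2/Z^2=O_p(1)$. If (1.3) holds, then (2.1) gives

$$\frac1{nL(\alpha^*)}=\frac{\|v\|^2}{Z^2}\Big(\frac{L(\hat\alpha)}{L(\alpha^*)}-1\Big)=o_p(1).$$

## References

Bellec, P. C. (2018). Optimal bounds for aggregation of affine estimators, *Ann. Statist.*, **46**, 30–59.

Blaker, H. (1999). On adaptive combination of regression estimators, *Ann. Inst. Statist. Math.*, **51**, 679–689.

Burman, P. and Chaudhuri, P. (1999). A hybrid approach to parametric and nonparametric regression (as cited in Blaker (1999)).

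Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $R^n$, *Math. Res. Lett.*, **8**, 233–248.

Hansen, B. E. (2007). Least squares model averaging, *Econometrica*, **75**, 1175–1189.

Lindeberg, J. W. (1922). Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung, *Math. Z.*, **15**, 211–225.

Mallows, C. L. (1973). Some comments on $C_P$, *Technometrics*, **15**, 661–675.

Peng, J. (2025). Mallows-type model averaging: Non-asymptotic analysis and all-subset combination, arXiv:2505.02637.

Peng, J. (2026). Optimal rates for aggregation of affine estimators, arXiv:2609.07166.

Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions, *Int. Math. Res. Not.*, **2015**, 9594–9617.

Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables, *Theory Probab. Appl.*, **5**, 302–305.

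Zhang, X. (2021). A new study on asymptotic optimality of least squares model averaging, *Econometric Theory*, **37**, 388–407.
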